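# The Clique Problem with Multiple-Choice Constraints beyond Forests: Lasserre Rank and Strict Brambles

Claude

*Autonomous unpublished manuscript*

## Abstract

The clique problem with multiple-choice constraints (CPMC) asks for a clique with one node from each subset of a given partition. Bärmann, Gemander and Merkert showed that stable-set inequalities describe its convex hull if the dependency graph of the subsets is a forest. We determine how far the Lasserre hierarchy extends this result when the subsets may have arbitrary size. Its relaxation of order $k$ is exact for all instances with a given dependency graph if and only if that graph has strict bramble number at most $k$. These are the graphs that reduce to a forest when groups of at most $k$ subsets are merged along a tree. The lower bound persists if all compatibilities are precedence constraints. For the associated maximum-weight clique problem, we also find the exact worst-case integrality gap for every dependency graph and every order. At order one, and for the stable-set formulation itself, it equals the fractional vertex arboricity. The worst-case instances are built from commuting idempotent matrices over a large finite field.

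**Keywords:** Clique Problem, Multiple-Choice Constraints, Lasserre Hierarchy, Strict Bramble, Integrality Gap

**Mathematics Subject Classification:** 90C27 - 90C22 - 90C57 - 05C83

## 1 Introduction

In the clique problem with multiple-choice constraints (CPMC), one has to make $m$ pairwise compatible decisions. The alternatives for the $i$-th decision form a stable set $V_i$ in a graph $G$, edges join compatible alternatives, and a solution is a clique meeting every $V_i$. The *dependency graph* records which pairs of decisions restrict each other.

Bärmann, Gemander and Merkert [BGM20] proved that $G$ is perfect whenever the dependency graph is a forest. The stable-set inequalities then describe the convex hull of the solutions, and so does Lovász's semidefinite relaxation (see [GLS88]). They asked about extensions to series-parallel dependency graphs and to bounded treewidth. [BGM+23] gives a dynamic program and families of facets for the series-parallel case. For treewidth $t$, there are compact extended formulations [KK15], and the Lasserre hierarchy [Las01], which begins with Lovász's relaxation, is exact at order $t+1$ [WJ04].

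Matching lower bounds in terms of treewidth are known for local consistency algorithms [ABD07] and for the Sherali–Adams hierarchy [CRZ22]. For the Lasserre hierarchy, [Gri01], [Sch08] and [TZ18] give lower bounds that are linear in the number of variables. They concern specially chosen instance families and are tight up to constant factors. We know of no earlier result that identifies the order needed for (CPMC) on an arbitrary given dependency graph.

We show that this order equals the *strict bramble number*, a parameter introduced in [KOY14] and studied in [LPTZ23]. It is not a function of the treewidth. For example, order two suffices for $K_4$, while some series-parallel graphs require order three. The upper bound follows by merging subsets and applying the theorem of [BGM20]. Our main contribution is the lower bound, which shows that in the worst case the hierarchy achieves nothing beyond this reduction. The same holds for approximation. The worst-case integrality gap for weighted cliques is exactly the bound obtained by averaging over the induced subgraphs to which the reduction applies. All lower bounds allow the subsets $V_i$ to be large.

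Several ingredients have precedents. Storing a variable along a connected set of vertices is a standard device in lower bounds for constraint satisfaction, see [Mar10], and brambles are used for such bounds in [ABD07]. The averaging argument goes back to [Bak94], with fractional versions in [Dvo16] and [RWZ21]. Clique-free pseudorandom graphs from finite geometry appear in [AK97]. Our positivity proof follows the idea of approximately orthogonal decompositions on high-dimensional expanders [DDFH18, GLL22]. We prove the estimates that we need directly.

Section 2 defines the relaxations and recalls the two results on which we build. Section 3 states the main theorems and proves their upper bounds. Section 4 constructs the worst-case instances. Section 5 evaluates the bounds for particular dependency graphs, and Section 6 concludes.

## 2 Definitions and Basic Properties

This section introduces the problem, its relaxations and the relevant graph parameter. We write $[m]=\{1,\dots,m\}$ and $x(S)=\sum_{v\in S}x_v$, and $\chi^C$ denotes the incidence vector of $C$. The empty set counts as a clique. Throughout, $k\ge1$ is an integer.

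**Definition 2.1.** *(Instances and Polytopes)* An *instance* $\mathcal I=(G,\mathcal V)$ consists of a graph $G=(V,E)$ and a partition $\mathcal V=\{V_1,\dots,V_m\}$ of $V$ into stable sets. Its *solutions* are the cliques of size $m$. Its *dependency graph* has vertex set $[m]$, and distinct $i,j$ are adjacent if some $u\in V_i$ and $v\in V_j$ are non-adjacent in $G$. For $U\subseteq[m]$, let $V(U)=\bigcup_{i\in U}V_i$.

We denote by $P(G)$ and $P(\mathcal I)$ the convex hulls of the incidence vectors of all cliques and of all solutions, respectively. The *stable-set formulation* is
$$Q(G)=\{x\in\mathbb R^V_{\ge0}\mid x(S)\le1\text{ for all stable sets }S\}.$$

The following is Theorem 3.1 of [BGM20], together with the perfectness established in its proof.

**Theorem 2.2.** *If the dependency graph of $\mathcal I$ is a forest, then $P(G)=Q(G)$ and*
$$P(\mathcal I)=\{x\in Q(G)\mid x(V_i)=1\text{ for all }i\in[m]\}.$$

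We define the semidefinite relaxations by means of signed weights. For a real function $\mu$ on a finite set, we write $\mathbb E_\mu[f]=\sum_z\mu(z)f(z)$, even if $\mu$ takes negative values. A polynomial in the variables $x_v$ is evaluated at a clique $C$ by substituting $\chi^C$.

**Definition 2.3.** *(Relaxations of Order $k$)* A *pseudo-distribution of order $k$* is a real function $\mu$ on the cliques of $G$ such that $\mathbb E_\mu[1]=1$ and $\mathbb E_\mu[p^2]\ge0$ for every polynomial $p$ of degree at most $k$. The set of all resulting points $\sum_C\mu(C)\chi^C$ is denoted by $\mathrm{TH}_k(G)$. Allowing only those $\mu$ that are supported on solutions gives $\mathrm{TH}_k(\mathcal I)$.

These are the theta bodies of [GPT10] in moment form. The set $\mathrm{TH}_k(G)$ is the usual Lasserre relaxation of order $k$ for the stable-set problem in the complement of $G$. The set $\mathrm{TH}_k(\mathcal I)$ additionally respects every polynomial identity that holds on the solutions. Thus
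$$P(\mathcal I)\subseteq\mathrm{TH}_k(\mathcal I)\subseteq\{x\in\mathrm{TH}_k(G)\mid x(V_i)=1\text{ for all }i\}.\tag{1}$$

If a polynomial $e$ of degree at most $k$ takes only the values $0$ and $1$ on cliques, then $e=e^2$ and $1-e=(1-e)^2$ there. Hence every pseudo-distribution of order $k$ satisfies
$$0\le\mathbb E_\mu[e]\le1.\tag{2}$$
In particular, $P(G)\subseteq\mathrm{TH}_k(G)\subseteq Q(G)$.

We will also consider a restricted kind of compatibility.

**Definition 2.4.** *(Precedence Instances)* An instance is a *precedence instance* if for every edge $\{i,j\}$, $i<j$, of its dependency graph there is a map $\tau_{ij}\colon V_i\cup V_j\to\mathbb Z$ such that $u\in V_i$ and $v\in V_j$ are adjacent exactly if $\tau_{ij}(u)\le\tau_{ij}(v)$.

The dwell-time constraints in [BGM20] have this form. Neighbourhoods between any two subsets are nested, so the non-dominating sets of [BGM20] have size at most one. Unlike under staircase compatibility [BGMS18], the ordering of $V_i$ may depend on $j$.

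**Definition 2.5.** *(Strict Brambles and Lenient Tree Decompositions)* Let $H$ be a graph on $[m]$. A *strict bramble* is a family of non-empty, pairwise intersecting vertex sets, each inducing a connected subgraph. Its *order* is the least size of a set meeting all its members. The *strict bramble number* $\operatorname{sbn}(H)$ is the largest order of a strict bramble.

A *lenient tree decomposition* consists of a tree $T$ and sets $J_t\subseteq[m]$, one for each vertex $t$ of $T$, such that:

1. For each $i\in[m]$, the vertices $t$ with $i\in J_t$ form a non-empty subtree.
2. Each edge of $H$ is contained in $J_t\cup J_{t'}$ for some equal or adjacent $t,t'$.

Its *width* is $\max_t|J_t|$.

Lardas, Protopapas, Thilikos and Zoros [LPTZ23] proved the following min-max relation.

**Theorem 2.6.** *The least width of a lenient tree decomposition of $H$ equals $\operatorname{sbn}(H)$.*

They also record that $\operatorname{sbn}(H)\le1$ characterizes forests and that $(\operatorname{tw}(H)+1)/2\le\operatorname{sbn}(H)\le\operatorname{tw}(H)+1$, where $\operatorname{tw}$ denotes treewidth.

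## 3 Exactness and Graph-Theoretic Upper Bounds

We now state our two main results. Their upper bounds are proved in this section, and their lower bounds in Section 4.

**Theorem 3.1.** *For every graph $H$ on $[m]$ and every $k\ge1$, the following are equivalent:*

1. $\operatorname{sbn}(H)\le k$.
2. *$\mathrm{TH}_k(G)=P(G)$ for every instance with dependency graph $H$.*
3. *$\mathrm{TH}_k(\mathcal I)=P(\mathcal I)$ for every instance with dependency graph $H$.*
4. *$\mathrm{TH}_k(\mathcal I)=P(\mathcal I)$ for every precedence instance with dependency graph $H$.*

The second result measures the error below this threshold. The *gap* of a relaxation $K$ of $P(G)$ is
$$\sup_{w\ge0,\ w\ne0}\ \frac{\sup_{x\in K}w^\top x}{\max_{x\in P(G)}w^\top x}.$$
Let $\mathcal U_k$ consist of all $U\subseteq[m]$ with $\operatorname{sbn}(H[U])\le k$, including the empty set, and put
$$\rho_k(H)=\min\Big\{\sum_{U\in\mathcal U_k}\lambda_U\ \Big|\ \lambda\ge0,\ \sum_{U\ni i}\lambda_U\ge1\text{ for all }i\in[m]\Big\}.\tag{3}$$
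In particular, $\rho_1(H)$ is the *fractional vertex arboricity*, the least weight of a fractional cover of the vertices by induced forests.

**Theorem 3.2.** *For every graph $H$ on $[m]$ and every $k\ge1$, the supremum of the gap of $\mathrm{TH}_k(G)$ over all instances with dependency graph $H$ equals $\rho_k(H)$. The corresponding supremum for $Q(G)$ equals $\rho_1(H)$.*

Both upper bounds come from a reduction to Theorem 2.2.

**Lemma 3.3.** *If the dependency graph of an instance has strict bramble number at most $k$, then $\mathrm{TH}_k(G)=P(G)$.*

*Proof.* By Theorem 2.6, there is a lenient tree decomposition of width at most $k$. We form a merged instance with the subsets
$$W_t=\{(t,C)\mid C\subseteq V(J_t)\text{ is a clique of }G\}.$$
If $t,t'$ are adjacent in $T$, then $(t,C)$ and $(t',C')$ are compatible exactly if some clique $D$ of $G$ satisfies $D\cap V(J_t)=C$ and $D\cap V(J_{t'})=C'$. If $t,t'$ are distinct and non-adjacent, all pairs are compatible. The dependency graph of the merged instance is a subgraph of $T$.

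Consider a merged solution with nodes $(t,C_t)$. By the subtree condition, $C_t\cap V_i$ is the same for all $t$ with $i\in J_t$. Hence $D=\bigcup_tC_t$ satisfies $D\cap V(J_t)=C_t$ for every $t$. By the edge condition, $D$ is a clique. For each $i$, fix $t(i)$ with $i\in J_{t(i)}$. The linear map
$$x_v=\sum_{C\ni v}\xi_{t(i),C}\qquad(v\in V_i)\tag{4}$$
sends the incidence vector $\xi$ of the merged solution to $\chi^D$.

Now let $\bar x\in\mathrm{TH}_k(G)$ be given by $\mu$. The polynomial
$$e_{t,C}=\prod_{v\in C}x_v\prod_{i\in J_t:\ C\cap V_i=\emptyset}\big(1-x(V_i)\big)$$
has degree at most $k$. At a clique $D$, it is the indicator of $D\cap V(J_t)=C$. Put $\bar\xi_{t,C}=\mathbb E_\mu[e_{t,C}]$. These numbers sum to one on each $W_t$, and they are non-negative by (2).

Two distinct merged nodes whose polynomials both equal one at some clique are compatible. The sum of the $e_{t,C}$ over a stable set of the merged instance therefore takes only the values $0$ and $1$. By (2), $\bar\xi$ satisfies all stable-set inequalities. By Theorem 2.2, it is a convex combination of merged solutions. As (4) maps $\bar\xi$ to $\bar x$, we obtain $\bar x\in P(G)$. □

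**Lemma 3.4.** *For an instance with dependency graph $H$, the gap of $\mathrm{TH}_k(G)$ is at most $\rho_k(H)$, and the gap of $Q(G)$ is at most $\rho_1(H)$.*

*Proof.* Let $x\in\mathrm{TH}_k(G)$ and $\emptyset\ne U\in\mathcal U_k$. Pushing a pseudo-distribution forward under $C\mapsto C\cap V(U)$ shows that the restriction of $x$ to $V(U)$ lies in $\mathrm{TH}_k(G[V(U)])$. This set equals $P(G[V(U)])$ by Lemma 3.3. For $w\ge0$ and an optimal $\lambda$ in (3), it follows that
$$w^\top x\le\sum_U\lambda_U\sum_{v\in V(U)}w_vx_v\le\rho_k(H)\max_{x'\in P(G)}w^\top x'.$$
For $x\in Q(G)$ and $U\in\mathcal U_1$, the restriction lies in $Q(G[V(U)])$, and Theorem 2.2 replaces Lemma 3.3. □

## 4 Matching Lower Bounds

The worst-case instances rest on the following construction. It yields a graph without an $r$-clique in which $r$ nodes nevertheless appear to be almost surely pairwise adjacent. Call a function on $\Omega^r$ *reducible* if it is a sum of functions each of which ignores at least one of the $r$ coordinates.

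**Theorem 4.1.** *Let $r\ge3$ and $0<\delta\le1/2$. There are a finite simple graph $\Gamma$ with node set $\Omega$ and a function $\mu\colon\Omega^r\to\mathbb R$ with $\mathbb E_\mu[1]=1$ such that:*

1. *$\Gamma$ has no clique of size $r$.*
2. *For all distinct $a,b\in[r]$, the tuples $z$ in which $z_a$ and $z_b$ are not adjacent have total weight $\delta$.*
3. *$\mathbb E_\mu[p^2]\ge0$ for every reducible function $p$.*

Section 4.1 provides a correlation estimate, and Section 4.2 uses it to prove Theorem 4.1. Section 4.3 distributes the $r$ coordinates over the members of a strict bramble.

### 4.1 An Upper Bound for Correlations over Finite Fields

Let $q\ge5$ be a prime power and $\varepsilon=2/\sqrt{q-1}$. Norms of functions are $L^2$-norms with respect to the probability distribution at hand.

The *maximal correlation* of two finite random variables $\zeta,\zeta'$ is the least $c\ge0$ such that $|\mathbb E[f(\zeta)h(\zeta')]|\le c\|f\|\|h\|$ for all $f,h$ of mean zero. It is the norm of the conditional expectation operator on functions of mean zero. We use two standard consequences. Applying a further random transition to $\zeta'$ cannot increase it. Moreover, if two independent pairs are combined componentwise, the result has the larger of the two maximal correlations, because the operators tensorize.

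The first lemma is a known estimate, proved by the usual comparison of upward and downward walks (cf. [DDFH18]).

**Lemma 4.2.** *Let $0<a<b<n$, and let $Y\subset Z$ be a uniformly random nested pair of subspaces of $\mathbb F_q^n$ of dimensions $a$ and $b$. Their maximal correlation is at most $\varepsilon/2$.*

*Proof.* Let $\sigma_j$ be the maximal correlation for dimensions $j$ and $j+1$, so that $\sigma_0=0$. For $1\le j<n$, consider three random walks on the $j$-dimensional subspaces. The walk $N$ moves to a uniformly random subspace that meets the current one in dimension $j-1$. The walk $N^+$ moves one dimension up and then down, and $N^-$ moves down and then up. We have
$$N^\pm=c_\pm\,\mathrm{Id}+(1-c_\pm)N,$$
where $c_-\in[0,1]$ and $c_+=(1+q+\dots+q^j)^{-1}\le q^{-j}$.

For $f$ of mean zero and norm one, $\langle f,Nf\rangle\le1$ implies
$$\langle f,Nf\rangle\le\langle f,N^-f\rangle\le\sigma_{j-1}^2.$$
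Consequently, $\sigma_j^2=\max_f\langle f,N^+f\rangle\le q^{-j}+\sigma_{j-1}^2$, and so $\sigma_j^2\le1/(q-1)$. Finally, $Z$ arises from $Y$ by successive random upward steps, so their maximal correlation is at most $\sigma_a$. □

We transfer this bound to idempotent matrices. Such a matrix is determined by its image and its kernel, which may be any two complementary subspaces.

**Lemma 4.3.** *Let $0<a<b<n$. Let $(M,M')$ be uniformly random among the pairs of idempotents in $\mathbb F_q^{n\times n}$ of ranks $a$ and $b$ with $\operatorname{im}M\subset\operatorname{im}M'$ and $\ker M'\subset\ker M$. Their maximal correlation is at most $\varepsilon$.*

*Proof.* Choose independent uniform nested pairs $Y\subset Z$ of dimensions $a,b$ and $Z'\subset Y'$ of dimensions $n-b,n-a$. By Lemma 4.2, the maximal correlation of $(Y,Y')$ and $(Z,Z')$ is at most $\varepsilon/2$.

Two independent uniform subspaces of complementary dimensions are complementary with probability at least
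$$\prod_{j\ge1}(1-q^{-j})\ge1-\frac1{q-1}\ge\frac34.$$
So the event $Y\cap Y'=Z\cap Z'=\{0\}$ has probability at least $1/2$. Conditioned on it, $(Y,Y')$ and $(Z,Z')$ are distributed as the image–kernel pairs of $M$ and $M'$.

Let $f(M)$ and $h(M')$ have mean zero. Extend them by zero to functions $\tilde f,\tilde h$ on all pairs of subspaces of the respective dimensions. By invariance under conjugation, $M$ and $M'$ are each uniform among the idempotents of their rank. Hence $\tilde f$ and $\tilde h$ have mean zero, and their norms are at most those of $f$ and $h$. This gives
$$|\mathbb E[f(M)h(M')]|\le2\,|\mathbb E[\tilde f(Y,Y')\tilde h(Z,Z')]|\le\varepsilon\|f\|\|h\|.\qquad□$$

Let $\Lambda=\mathrm{GL}_d(\mathbb F_q)$ carry the uniform distribution. For $A\subseteq[d]$, let $D_A$ be the diagonal matrix with diagonal $\chi^A$. For a partition $\alpha$ of $[d]$, let $\Lambda_\alpha$ be the subgroup of matrices that are block diagonal with respect to $\alpha$, and put
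$$(\Pi_\alpha f)(g)=\frac1{|\Lambda_\alpha|}\sum_{g'\in\Lambda_\alpha}f(gg').$$
This is an orthogonal projection on $L^2(\Lambda)$. If $\alpha$ refines $\beta$, then $\Pi_\alpha\Pi_\beta=\Pi_\beta\Pi_\alpha=\Pi_\beta$. We write $\alpha\vee\beta$ for the finest common coarsening of $\alpha$ and $\beta$.

**Lemma 4.4.** *All partitions $\alpha,\beta$ of $[d]$ satisfy $\|\Pi_\alpha\Pi_\beta-\Pi_{\alpha\vee\beta}\|\le d^2\varepsilon$.*

*Proof.* We first prove the bound $\varepsilon$ when each of $\alpha,\beta$ arises from one common partition by at most one merger of two blocks. If one of them refines the other, the difference is zero. If they merge disjoint pairs of blocks, then $\Lambda_\alpha\Lambda_\beta=\Lambda_{\alpha\vee\beta}$, and the difference is zero again.

Otherwise there are three blocks $X_1,X_2,X_3$ such that $\alpha$ merges $X_2,X_3$ and $\beta$ merges $X_1,X_2$. We have
$$\Pi_\alpha\Pi_\beta-\Pi_{\alpha\vee\beta}=(\Pi_\alpha-\Pi_{\alpha\vee\beta})(\Pi_\beta-\Pi_{\alpha\vee\beta}).$$
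It therefore suffices to show $|\langle f,h\rangle|\le\varepsilon\|f\|\|h\|$ for $f$ and $h$ in the ranges of the two projections on the right.

Fix a coset $g_0\Lambda_{\alpha\vee\beta}$, and let $g$ be uniform in $\Lambda_{\alpha\vee\beta}$. Then $f(g_0g)$ is a function of $gD_{X_1}g^{-1}$, and $h(g_0g)$ is a function of $gD_{X_1\cup X_2}g^{-1}$. Both have mean zero. Restricted to the coordinates $X_1\cup X_2\cup X_3$, these two matrices are distributed as in Lemma 4.3. Indeed, all pairs considered there are conjugate, because each gives a decomposition
$$\mathbb F_q^n=\operatorname{im}M\oplus(\operatorname{im}M'\cap\ker M)\oplus\ker M'.$$
Lemma 4.3 on each coset and the Cauchy–Schwarz inequality give the bound $\varepsilon$.

In general, choose chains $\alpha_0,\dots,\alpha_s=\alpha$ and $\beta_0,\dots,\beta_t=\beta$ that start at the partition into singletons and merge two blocks per step. Then $s,t\le d$. Write $\Pi_{i,j}$ for the projection belonging to $\alpha_i\vee\beta_j$. The first part shows
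$$\|\Pi_{i+1,j}\Pi_{i,j+1}-\Pi_{i+1,j+1}\|\le\varepsilon.$$
Using $\Pi_{i,j+1}=\Pi_{i,j}\Pi_{i,j+1}$, induction on $j$ yields
$$\|\Pi_{i+1,0}\Pi_{i,j}-\Pi_{i+1,j}\|\le j\varepsilon.$$
Using this for $j=t$ together with $\Pi_{i+1,0}=\Pi_{i+1,0}\Pi_{i,0}$, induction on $i$ yields $\|\Pi_{i,0}\Pi_{0,t}-\Pi_{i,t}\|\le it\varepsilon$. The case $i=s$ is the claim. □

### 4.2 A Clique-Free Graph of Idempotent Matrices

Fix $r$ and $\delta$ as in Theorem 4.1, and put
$$R=\binom r2,\qquad\ell=2r-1,\qquad d=r\ell-R-1.$$
Choose the prime power $q\ge5$ so large that
$$(2/\delta)^R\,d^2\varepsilon\le2^{-r}.\tag{5}$$

**Definition 4.5.** *(The Graph $\Gamma$)* The node set $\Omega$ consists of the idempotents of rank $\ell$ in $\mathbb F_q^{d\times d}$. Two of them are adjacent if they commute and their product has rank one.

There are no loops, since $\ell>1$.

**Lemma 4.6.** *The graph $\Gamma$ has no clique of size $r$.*

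*Proof.* Pairwise commuting idempotents are simultaneously diagonalizable. An $r$-clique would thus give $r$ subsets of $[d]$ of size $\ell$, any two of which share exactly one element. Their union would have at least $r\ell-R>d$ elements. □

This obstruction disappears as soon as one pair is allowed to share two elements. A *pattern* is a vector $y\in\{0,1\}^R$ indexed by the pairs in $[r]$. We write $|y|$ for its number of ones and $y_J$ for its restriction to the pairs within $J\subseteq[r]$.

**Definition 4.7.** *(The Distributions $\mathcal D_y$)* For a pattern $y\ne0$, label the elements of $[d]$ by subsets of $[r]$ as follows:

- Each label $\{a,b\}$ is used $1+y_{ab}$ times.
- Each label $\{a\}$ is used $\ell-\sum_{b\ne a}(1+y_{ab})\ge1$ times.
- The empty label is used $|y|-1$ times.

These numbers sum to $d$. Let $A_a$ be the set of elements whose label contains $a$. Then $\mathcal D_y$ is the distribution of
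$$z=(gD_{A_1}g^{-1},\dots,gD_{A_r}g^{-1})\in\Omega^r$$
for uniform $g\in\Lambda$. We abbreviate its expectation by $\mathbb E_y$.

**Lemma 4.8.** *Let $y\ne0$ and $I,J\subseteq[r]$, and put $K=I\cap J$. Under $\mathcal D_y$, the following hold:*

1. *For $a\ne b$, the nodes $z_a,z_b$ are adjacent if and only if $y_{ab}=0$. In particular, $z_J=(z_a)_{a\in J}$ determines $y_J$.*
2. *The distribution of $z_J$ depends only on $y_J$.*
3. *All functions $f$ of $z_I$ and $h$ of $z_J$ satisfy*
$$\Big|\mathbb E_y[fh]-\mathbb E_y\big[f\cdot\mathbb E_y[h\mid z_K]\big]\Big|\le d^2\varepsilon\sqrt{\mathbb E_y[f^2]\,\mathbb E_y[h^2]}.$$

*Proof.* The matrices commute, and $z_az_b$ has rank $1+y_{ab}$. This proves the first claim.

The number of elements whose label has a prescribed intersection with $J$ depends only on $y_J$. Patterns with equal $y_J$ therefore give families $(A_a)_{a\in J}$ that differ by a permutation of $[d]$. This permutation can be absorbed into $g$, which proves the second claim.

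For the third claim, let $\alpha_J$ be the partition of $[d]$ according to the intersection of the label with $J$. The invertible matrices commuting with all $D_{A_a}$, $a\in J$, form the group $\Lambda_{\alpha_J}$. Hence $\Pi_{\alpha_J}$ is the conditional expectation given $z_J$. By Lemma 4.4, it remains to show that $\alpha_I\vee\alpha_J=\alpha_K$.

Both $\alpha_I$ and $\alpha_J$ refine $\alpha_K$. Conversely, elements whose labels differ in a single index outside $K$ share a block of $\alpha_I$ or of $\alpha_J$. We connect any two occurring labels that have the same intersection with $K$ by such steps, using that all labels of size one and two occur. If the common intersection is non-empty, it is itself a label, and both are at most one step away from it. If it is empty and the labels differ, each is at most one step away from a singleton outside $K$. Any two such singletons $\{a\},\{b\}$ are connected through $\{a,b\}$. □

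There is no distribution $\mathcal D_0$, since it would produce an $r$-clique. We imitate it by a signed combination of the others.

*Proof of Theorem 4.1.* Property 1 is Lemma 4.6.

*Definition of $\mu$.* Let $\pi(y)=\delta^{|y|}(1-\delta)^{R-|y|}$, and put
$$\kappa(y)=\pi(y)-(-1)^{|y|}\pi(0),\qquad\mu=\sum_{y\ne0}\kappa(y)\mathcal D_y.$$
Then $\kappa(0)=0$ and $\sum_y|\kappa(y)|\le2^R$. If a function $\Phi$ on all patterns ignores at least one coordinate, its alternating sum vanishes, and so
$$\sum_{y\ne0}\kappa(y)\Phi(y)=\sum_y\pi(y)\Phi(y).\tag{6}$$
In particular, $\mathbb E_\mu[1]=1$.

For $J\subsetneq[r]$ and any pattern $y$, including $0$, there is a pattern $y'\ne0$ with $y'_J=y_J$. Let $\mathcal D_y^J$ be the distribution of $z_J$ under $\mathcal D_{y'}$. By Lemma 4.8, it is well defined and depends only on $y_J$. By (6), the marginal of $\mu$ on $z_J$ is the probability distribution
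$$\nu_J=\sum_y\pi(y)\mathcal D_y^J.$$
As $r\ge3$, we may take $J=\{a,b\}$, which proves property 2.

*Decomposition of $p$.* Write a reducible function as $p=\sum_{J\subsetneq[r]}f_J(z_J)$. We may assume that
$$\mathbb E_{\nu_J}[f_J\,h(z_K)]=0\quad\text{for all }K\subsetneq J\text{ and all functions }h.\tag{7}$$
To achieve this, process the sets $J$ by decreasing size. Represent the orthogonal projection of $f_J$ in $L^2(\nu_J)$ onto the span of the functions in question as $\sum_{K\subsetneq J}h_K(z_K)$. Subtract this sum from $f_J$, and add each $h_K$ to $f_K$. This does not change $p$.

Let $\|f_J\|$ denote the norm in $L^2(\nu_J)$. Then $\mathbb E_\mu[f_J^2]=\|f_J\|^2$. Since $\pi(y)\ge\delta^R$, we also have
$$\mathbb E_y[f_J^2]\le\delta^{-R}\|f_J\|^2\qquad(y\ne0).\tag{8}$$

*Mixed terms.* We claim that distinct $I,J\subsetneq[r]$ satisfy
$$|\mathbb E_\mu[f_If_J]|\le2^{-r}\|f_I\|\|f_J\|.\tag{9}$$
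If one set contains the other, the left-hand side vanishes by (7). Otherwise, let $K=I\cap J$. For every pattern $y$, let $h_y(z_K)$ be the conditional expectation of $f_J$ given $z_K$ under $\mathcal D_y^J$, with value zero outside the support. Put
$$\Phi(y)=\mathbb E_{\mathcal D_y^I}[f_I\,h_y(z_K)].$$
This function depends only on $y_I$ and $y_J$. It ignores $y_{ab}$ for $a\in I\setminus J$ and $b\in J\setminus I$, so (6) applies.

To evaluate the right-hand side of (6), first average over the coordinates of $y$ outside $y_I$. This leaves $\mathcal D_y^I$ unchanged. As $\pi$ is a product distribution, it replaces $h_y$ by a function of $z_K$ that depends on $y$ only through $y_K$. On the support of $\mathcal D_y^I$, the value of $y_K$ is determined by $z_K$. There is thus a single function $h$ with
$$\sum_y\pi(y)\Phi(y)=\mathbb E_{\nu_I}[f_I\,h(z_K)],$$
and this vanishes by (7). Consequently,
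$$\mathbb E_\mu[f_If_J]=\sum_{y\ne0}\kappa(y)\big(\mathbb E_y[f_If_J]-\Phi(y)\big).$$
By the third part of Lemma 4.8 and by (8), the absolute value of this sum is at most $2^Rd^2\varepsilon\,\delta^{-R}\|f_I\|\|f_J\|$. Now (5) gives (9).

*Conclusion.* There are fewer than $2^r$ sets $J$. By (9) and the Cauchy–Schwarz inequality,
$$\mathbb E_\mu[p^2]\ge\sum_J\|f_J\|^2-2^{-r}\Big(\sum_J\|f_J\|\Big)^2\ge0.$$
This is property 3. □

### 4.3 A Worst-Case Example for Every Dependency Graph

We now build one instance that accounts for all strict brambles of large order at once.

**Theorem 4.9.** *Let $H$ be a graph on $[m]$, $k\ge1$ and $0<\eta<1$. There are an instance $\mathcal I$ with dependency graph $H$, a set $F\subseteq V$ and a point $\bar x\in\mathrm{TH}_k(\mathcal I)$ such that:*

1. *Every clique $C$ disjoint from $F$ satisfies $\{i\mid C\cap V_i\ne\emptyset\}\in\mathcal U_k$.*
2. $\bar x(F)\le\eta$.

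*Proof.* Let $\mathfrak B$ be the finite set of all strict brambles of $H$ of order greater than $k$. Each has at least three members, because two intersecting sets are met by a single vertex. Choose $\delta\in(0,1/2]$ with
$$\delta\sum_{\mathcal B\in\mathfrak B}\binom{|\mathcal B|}2\le\eta.$$
For each $\mathcal B\in\mathfrak B$, take $\Gamma_{\mathcal B}$ and $\mu_{\mathcal B}$ from Theorem 4.1 with $r=|\mathcal B|$, indexing the coordinates by the members of $\mathcal B$. For any two distinct members, fix a vertex in their intersection and call it their *meeting point*.

*The instance.* For each $\mathcal B\in\mathfrak B$ and $B\in\mathcal B$, introduce a *register* $(\mathcal B,B)$. It holds a node of $\Gamma_{\mathcal B}$ and is *visible* to the vertices in $B$. One additional register holds a bit and is visible to all vertices of $H$.

Let $V_i$ be a separate copy of the set of all assignments to the registers visible to $i$. For $i\ne j$, nodes $u\in V_i$ and $v\in V_j$ are adjacent unless $\{i,j\}$ is an edge of $H$ and they disagree on a register visible to both. The additional bit ensures that the dependency graph is exactly $H$.

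A node $v\in V_i$ belongs to $F$ if $i$ is the meeting point of two members of some $\mathcal B\in\mathfrak B$ whose registers receive non-adjacent values under $v$.

*Property 1.* Suppose that $C$ is a counterexample, and let $U=\{i\mid C\cap V_i\ne\emptyset\}$. Then $H[U]$ has a strict bramble $\mathcal B$ of order greater than $k$, and $\mathcal B\in\mathfrak B$. Each $B\in\mathcal B$ is connected, so all nodes of $C$ in $V(B)$ give the register $(\mathcal B,B)$ the same value. Since $C$ avoids $F$, these $|\mathcal B|$ values are pairwise adjacent in $\Gamma_{\mathcal B}$. This contradicts Theorem 4.1.

*The point $\bar x$.* Every assignment $z$ to all registers gives a solution $C(z)$ by restriction. Fix the additional bit to zero, and give $C(z)$ the weight $\prod_{\mathcal B}\mu_{\mathcal B}(z_{\mathcal B})$, where $z_{\mathcal B}$ collects the registers of $\mathcal B$. All other cliques get weight zero. The resulting function $\mu$ has total weight one.

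A monomial of degree at most $k$ involves only nodes from $V(U)$ for some $U$ with $|U|\le k$. Its value at $C(z)$ is a constant times a product of functions of the individual $z_{\mathcal B}$. Each $\mathcal B$ has a member disjoint from $U$, so its factor ignores a coordinate. Hence, as a function of $z$, every polynomial of degree at most $k$ lies in the tensor product of the spaces of reducible functions.

On this space, the bilinear form $(p,p')\mapsto\mathbb E_\mu[pp']$ is the tensor product of the corresponding forms for the $\mu_{\mathcal B}$. These are positive semidefinite by Theorem 4.1, and so is their tensor product. Thus $\mu$ is a pseudo-distribution of order $k$ supported on solutions. Let $\bar x\in\mathrm{TH}_k(\mathcal I)$ be the point it defines.

*Property 2.* Consider two members of a bramble with meeting point $i$. By Theorem 4.1, the nodes of $V_i$ that give their registers non-adjacent values have total $\bar x$-weight $\delta$. The set $F$ is the union of these node sets, and $\bar x\ge0$. The choice of $\delta$ gives $\bar x(F)\le\eta$. □

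This allows us to complete the proofs of the main results.

*Proof of Theorem 3.1.* Statement 1 implies statement 2 by Lemma 3.3. Statement 2 implies statement 3 by (1), because $P(\mathcal I)$ is the face of $P(G)$ on which all inequalities $x(V_i)\le1$ are tight. Statement 4 is a special case of statement 3.

Now suppose that $\operatorname{sbn}(H)>k$, and take the instance constructed for Theorem 4.9. Every solution meets $F$. For each edge $\{i,j\}$ of $H$, number the assignments to the registers visible to both $i$ and $j$ by distinct integers. For $v\in V_i\cup V_j$, let $\tau_{ij}(v)$ be the number of the assignment made by $v$.

These maps define a precedence instance $\mathcal I'$ on the same subsets. Each $\tau_{ij}$ takes the same set of at least two values on $V_i$ and on $V_j$, so the dependency graph is again $H$. Every solution of $\mathcal I$ is a solution of $\mathcal I'$, and hence $\bar x\in\mathrm{TH}_k(\mathcal I')$.

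Consider the inequality
$$x(F)+\sum_{\{i,j\}\in E(H),\ i<j}\Big(\sum_{v\in V_j}\tau_{ij}(v)x_v-\sum_{u\in V_i}\tau_{ij}(u)x_u\Big)\ge1.\tag{10}$$
At a solution of $\mathcal I'$, each bracket is a non-negative integer. If all brackets vanish, the solution also solves $\mathcal I$ and therefore meets $F$. So (10) is valid for $P(\mathcal I')$.

The point $\bar x$ is an affine combination of solutions of $\mathcal I$, so all brackets vanish at $\bar x$. The left-hand side is then at most $\eta<1$, and statement 4 fails. □

*Proof of Theorem 3.2.* The upper bounds are Lemma 3.4. By linear programming duality applied to (3), there is $c\in\mathbb R^m_{\ge0}$ with $c([m])=\rho_k(H)$ and $c(U)\le1$ for all $U\in\mathcal U_k$.

In the instance of Theorem 4.9, put $w_v=c_i$ for $v\in V_i\setminus F$ and $w_v=0$ for $v\in F$. Every clique $C$ satisfies $w(C)=w(C\setminus F)\le1$. On the other hand, $\bar x\in\mathrm{TH}_k(G)$ and
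$$w^\top\bar x=\sum_{i=1}^mc_i\big(1-\bar x(F\cap V_i)\big)\ge(1-\eta)\rho_k(H).$$
Letting $\eta\to0$ proves the claim for $\mathrm{TH}_k(G)$. The claim for $Q(G)$ follows from $\mathrm{TH}_1(G)\subseteq Q(G)$. □

**Remark 4.10.** *(Minimization)* For the minimum-cost version of (CPMC), the threshold is abrupt. If $k\ge\operatorname{sbn}(H)$, the relaxation is exact. If $k<\operatorname{sbn}(H)$, the costs $\chi^F$ give an optimum of at least $1$ and a relaxation value of at most $\eta$. So no multiplicative guarantee depending only on $H$ is possible, even for costs in $\{0,1\}$.

**Remark 4.11.** *(Subset Sizes)* For the lower bound in Theorem 3.1, the sizes $|V_i|$ can be bounded in terms of $k$ alone. It suffices to run the construction with $\eta=1/2$ and a single bramble, and then these sizes are bounded in terms of its number of members. By the graph minor theorem [RS04], only finitely many graphs are minor-minimal with strict bramble number greater than $k$. One of them is a minor of $H$. Replacing its vertices by their branch sets gives a strict bramble of $H$ of order greater than $k$ with a bounded number of members.

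## 5 Consequences for Particular Dependency Graphs

We finally evaluate the two theorems on some natural classes. By the *required order* of $H$, we mean the least $k$ for which the equivalent statements of Theorem 3.1 hold. We begin with the class proposed in [BGM20].

**Corollary 5.1.** *A series-parallel dependency graph has required order at most three, and an outerplanar graph on six vertices attains this bound. The supremum of the gap of $Q(G)$ is $3/2$ over all series-parallel dependency graphs, and it is $m/(m-1)$ for a cycle of length $m$.*

*Proof.* Series-parallel graphs have treewidth at most two and hence strict bramble number at most three.

For the example, take a triangle on $1,2,3$ and add vertices $1',2',3'$, where $i'$ is adjacent to the two triangle vertices other than $i$. The sets $\{1,2',3'\}$, $\{2,1',3'\}$ and $\{3,1',2'\}$, together with all connected sets of four vertices, form a strict bramble. Any two triangle vertices miss one of the three listed sets. Deleting any other pair leaves a connected set of four vertices. So the order is at least three.

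A graph of treewidth at most two is a subgraph of a 3-colourable chordal graph, in which any two colour classes induce a forest. Giving each pair of classes weight $1/2$ shows $\rho_1\le3/2$. In a cycle, precisely the proper vertex subsets induce forests, so $\rho_1=m/(m-1)$. The triangle attains $3/2$. □

Dense dependency graphs require only about half the order that their treewidth suggests.

**Corollary 5.2.** *Every $m$-colourable graph $G$ satisfies $\mathrm{TH}_{\lceil m/2\rceil}(G)=P(G)$, and no smaller order $k\ge1$ suffices for all such graphs. For $2k\le m$, the worst-case gap of $\mathrm{TH}_k(G)$ under the dependency graph $K_m$ is $m/(2k)$.*

*Proof.* Splitting the colour classes into two groups of size at most $\lceil m/2\rceil$ gives a lenient tree decomposition on two adjacent tree vertices. In $K_m$, the sets of size $\lfloor m/2\rfloor+1$ form a strict bramble of order $\lceil m/2\rceil$. Hence $\operatorname{sbn}(K_m)=\lceil m/2\rceil$. It follows that $\mathcal U_k$ consists of the sets of size at most $2k$, which gives $\rho_k(K_m)=m/(2k)$. □

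Grids arise in timetabling when $a$ trains follow each other over the same $b$ legs, with dwell-time dependencies along the rows and headway dependencies along the columns.

**Corollary 5.3.** *The required order of the $a\times b$ grid is $\min\{a,b\}$.*

*Proof.* Let $a\le b$. The columns, arranged along a path, form a lenient tree decomposition of width $a$. The unions of one row and one column form a strict bramble. Its order is at least $a$, since fewer than $a$ vertices miss a row and a column. □

This corollary concerns general or precedence compatibilities on the grid. It makes no claim about the particular headway constraints of [BGM20].

Two further consequences follow from results of [LPTZ23] on the strict bramble number. The dependency graphs of required order at most two are characterized by three forbidden minors. Moreover, given $H$ and $k$, it is NP-complete to decide whether the required order of $H$ is at most $k$.

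## 6 Conclusions

The forest theorem of [BGM20] extends to other dependency graphs by merging subsets, and it yields approximation guarantees by averaging over induced subgraphs. We have shown that these two operations account exactly for the worst-case behaviour of the Lasserre hierarchy, on every dependency graph and at every order. The threshold for exactness is the strict bramble number, and the gap for weighted cliques is the associated fractional covering number.

Our examples have very large subsets, and it remains open how the threshold changes when their size is a small constant. The lower bounds also concern this hierarchy rather than arbitrary semidefinite extended formulations. It would be interesting to know whether such formulations can be substantially smaller than those obtained by merging subsets.
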